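# Remote State Preparation with an Unknown Deadline or Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote state preparation (RSP), a sender who knows a quantum state creates it in the receiver's laboratory using shared entanglement and classical bits. One-shot protocols are designed for a given finite set of states and a given message length. We determine how much fidelity can be guaranteed, over all such sets, when the sender lacks this information. Let $\sqrt u$ be the best fidelity of a $c$-bit protocol. The guarantees below hold up to an arbitrarily small error, on which the $O(1)$ terms depend.

Suppose the transmission may be cut at any time. For non-decreasing $f$, fidelity $f(u)$ can be guaranteed after $c+O(1)$ bits, for all $c$ at once, if and only if $f(u)\le\int_0^u g$ for some $g\ge 0$ with $\int_0^1g^2\le1$. Feedback and $o(c)$ extra bits do not help. The optimal fidelity can be guaranteed after $4c+O(1)$ bits, but not after $\gamma c+O(1)$ bits for any $\gamma<3$.

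Suppose instead that communication is one-way and the encoder may not depend on the set of states. Then the best guarantee after $\gamma c+O(1)$ bits, for $\gamma\ge1$, is exactly $\sqrt{u(1-(1-u)^{\lfloor\gamma\rfloor})}$.

We also show that the least squared error, summed over all deadlines, equals the Holevo information up to a factor of two and a logarithmic term.

## 1 Introduction

Teleportation [1] moves a qubit from Alice to Bob using one entangled pair and two classical bits. Alice's part in it is the same whatever Bob expects to receive. Lo [2] observed that she can save communication if she knows the state. In the resulting task, *remote state preparation*, Alice gets an input $x$ from a finite set $S$, and Bob has to output an approximation of a state $Q(x)$. They may use shared entanglement, local operations and classical communication (LOCC).

Bennett et al. [3, 4] showed that asymptotically one bit per qubit suffices. Berry and Sanders [5] attained the Holevo information for memoryless ensembles.

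For a single instance, Jain, Radhakrishnan and Sen [6] gave a protocol based on rejection sampling. Jain [7] bounded the cost in terms of the largest Holevo information $\mathsf T(Q)$ of the states. Bab Hadiashar, Nayak and Renner [8] characterized the average-case and worst-case costs by smooth max-information and smooth max-relative entropy. Kundu and Lalonde [9] recently obtained nearly tight trade-offs with entanglement for flat states. In these one-shot results, the set of states and the message length are fixed before the protocol is designed.

Two works relax these assumptions. Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [11], extending Braverman and Rao [10], let Alice know a state $\rho$ and Bob a state $\sigma$. Both must know the relative entropy $\mathrm S(\rho\|\sigma)$ and the error. Anshu, Garg, Harrow and Yao [12] let the message length vary, and showed that its expectation can far exceed the Holevo information.

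We ask what happens if *neither* party chooses the length. Alice emits a stream of bits, the line is cut without warning, and Bob does his best with what has arrived. Can one stream follow the whole trade-off curve of Ref. [8]? Can it do so for every ensemble? These questions are in the spirit of successive refinement [13] and rateless coding [14]. To our knowledge they have not been posed for one-shot RSP. Table 1 compares the settings.

| Source | Known to Alice besides her state | Bits | Fidelity |
|---|---|---|---|
| [6, 8] | ensemble, deadline | $c+O(\log\log\frac1\delta)$ | $\sqrt u-\delta$ |
| [11] | $\mathrm S(\rho\Vert\sigma)$, error | $O((\mathrm S(\rho\Vert\sigma)+1)/\epsilon^4)$ | $1-5\epsilon$ |
| Theorem 1.1 | nothing | $k(c+O(\log\frac k\delta))$ | $\sqrt{u(1-(1-u)^k)}-\delta$, tight |
| Theorem 1.2 | ensemble | $c+O(\log\frac1\delta)$ | $\int_0^ug-\delta$, tight |

*Table 1. Here $\sqrt u$ is the best fidelity of a $c$-bit protocol, and $\delta$ is small.*

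### 1.1 Our results

An *anytime protocol* has a decoder for every deadline $t$, which is used if the line is cut after Alice's $t$th bit. We write $F_t(x)$ for the fidelity of its output with $Q(x)$.

A *universal encoder* on a Hilbert space $\mathcal H$ consists of a fixed shared state and a rule by which Alice produces bits from a description of any state on $\mathcal H$. Bob sends nothing, and only his decoder may depend on $(S,Q)$.

**Theorem 1.1.** *Let $k\ge1$ be an integer and $f_k(u):=\sqrt{u(1-(1-u)^k)}$.*

1. *Every finite-dimensional $\mathcal H$ has a universal encoder with the following property. Suppose a $c$-bit LOCC protocol for some $(S,Q)$ on $\mathcal H$ has fidelity $\phi(x)$ on input $x$. Then for all $\delta\in(0,1)$ and $t\ge k(c+3\log(k/\delta)+6)$, some decoder achieves*
$$F_t(x)\ \ge\ (1-\delta)\,f_k(\phi(x)^2)\qquad\text{for all }x\in S .$$
2. *Let $0<\gamma<k+1$ and $u,\delta\in(0,1)$. For all large enough $c$ there is a space $\mathcal H$ on which every universal encoder has the following limitation. Some finite set of commuting states admits a one-way $c$-bit protocol with fidelity at least $\sqrt u$ on every input, yet every decoder has average fidelity at most $f_k(u)+\delta$ after $\lfloor\gamma c\rfloor$ bits, for uniform inputs.*

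Since $f_1(u)=u$, a single stream competes with all protocols for all ensembles, with an overhead that depends only on $\delta$. The price is that the fidelity is squared, so the purified distance grows by a factor of at most $\sqrt2$ as $\delta\to0$. This guarantee cannot be improved until the communication is doubled.

If Alice knows the ensemble, she can favour some deadlines over others. Let $\Phi(c)$ be the supremum of the worst-case fidelity of $c$-bit protocols for $(S,Q)$. A *profile* is a non-decreasing function $f:[0,1]\to[0,1]$. For an integer-valued function $T(c)\ge c$, we say that $f$ is *attained within $\delta$ at time $T$* if every $(S,Q)$ has an anytime protocol with
$$\min_x F_{T(c)}(x)\ \ge\ f(\Phi(c)^2)-\delta\qquad\text{for all }c\ge0 .$$
In the average-case version, a distribution $p$ on $S$ is also given. The minimum over $x$ is then replaced by the mean, both here and in $\Phi$.

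**Theorem 1.2.** *For either error criterion, the following statements about a profile $f$ are equivalent.*

- *(a) There is a function $g\ge0$ with $\int_0^1g^2\le1$ and $f(u)\le\int_0^ug$ for all $u$.*
- *(b) For every $\delta\in(0,1)$, one-way protocols attain $f$ within $\delta$ at time $c+\lceil8\log(1/\delta)\rceil+20$.*
- *(c) For every $\delta\in(0,1)$, two-way protocols attain $f$ within $\delta$ at some time $c+o(c)$.*

The functions $\int_0^ug$ in (a) are the non-decreasing members of Strassen's ball, the limit set in the functional law of the iterated logarithm [15]. Their upper envelope is $\sqrt u$, the ideal profile, which does not itself satisfy (a). Attaining it costs a constant factor.

**Theorem 1.3.** *For either error criterion, one-way protocols attain $\sqrt u$ within $\delta$ at time $4c+O(\log\log(4/\delta))$. For $1\le\gamma<3$ there is a $\delta>0$ such that no constant $D$ allows $\sqrt u$ to be attained within $\delta$ at time $\lfloor\gamma c\rfloor+D$. This holds even for two-way protocols and sets of pure states.*

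The factor 4 comes from standard doubling [16]. The content of the theorem is the lower bound. We have not closed the gap between 3 and 4.

Finally, define the *total error* of an anytime protocol as $\mathcal A(x):=\sum_{t\ge0}(1-F_t(x)^2)$. It is modelled on the formula $\sum_t\Pr[\ell>t]$ for the expected length $\ell$ of a message. In contrast with expected length [12], it is governed by the Holevo information.

**Theorem 1.4.** *Let $\chi$ be the Holevo information of the ensemble $(p_x,Q(x))$. With the infimum taken over anytime protocols,*
$$\chi-O(\log(\chi+2))\ \le\ \inf\sum_xp_x\mathcal A(x)\ \le\ 2\chi+O(\log(\chi+2)).$$
*The same bounds hold for $\inf\max_x\mathcal A(x)$, with $\mathsf T(Q)=\max_p\chi$ in place of $\chi$.*

Our protocols build on the sampling and hashing scheme of Refs. [10, 11]. We add an inequality that compares it with an arbitrary protocol, and a filter that shapes its profile. The converses in Theorems 1.1 and 1.2 rest on a limit theorem for the number of independent strings that Bob can learn.

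### 1.2 Organization

Section 2 describes the model and the basic protocol. Section 3 treats universal encoders, and Section 4 treats known ensembles. Section 5 contains examples, a comparison with Ref. [11], and the proof of Theorem 1.4. The limit theorem is proved in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Some basic notions

Logarithms are to base 2. For a Hermitian operator $X$, we write $[X>h]$ for the projector onto its eigenvalues larger than $h$.

The fidelity of positive operators is $\mathrm F(\rho,\tau):=\|\sqrt\rho\sqrt\tau\|_1$. It does not decrease under channels or when $\tau$ increases in the operator order, and $\mathrm F(\rho,a\tau)=\sqrt a\,\mathrm F(\rho,\tau)$. We also use Uhlmann's theorem and the gentle measurement lemma; see Ref. [17].

The Holevo information satisfies $\chi=\min_\sigma\sum_xp_x\mathrm S(Q(x)\|\sigma)$. Its maximum satisfies $\mathsf T(Q)=\min_\sigma\max_x\mathrm S(Q(x)\|\sigma)$ [18].

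### 2.2 LOCC protocols

A protocol proceeds in steps. In each step Bob may send any classical message, and then Alice sends one bit. The protocol is *one-way* if Bob sends nothing. A *$c$-bit protocol* stops after $c$ steps, so only Alice's bits are counted. In an anytime protocol, the actions taken before the cut do not depend on the deadline.

Target states are finite-dimensional. The parties may share any state, including an unbounded supply of entangled pairs, and any random variables. Bob's state includes the shared randomness, and traces include the average over it. We write $\xi^t_x$ for his state after $t$ steps on input $x$.

The first part of the next lemma is a form of the max-information bound in Ref. [8, Section 3.2].

**Lemma 2.1.** *Let $s\le t$.*

1. *There is a completely positive map $\mathcal B$, independent of $x$, with $\mathcal B^*(\mathbb 1)=2^{t-s}\mathbb 1$ and the following property. If steps $s+1,\dots,t$ are run on any positive operator with marginal $\xi$ on Bob's side, his final marginal is at most $\mathcal B(\xi)$. In particular, $\xi_x^t\le2^t\omega$ and his output is at most $2^t\sigma$, for states $\omega,\sigma$ independent of $x$.*
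2. *Let $(M_y)$ be a measurement by Bob after step $t$, and let $\eta>0$. There are projectors $E(y)$ on his registers after step $s$ such that $\sum_yE(y)\le(2^{t-s}/\eta)\mathbb 1$ and, for all $x,y$,*
$$\sqrt{\operatorname{Tr}\xi_x^tM_y}\ \le\ \sqrt{\operatorname{Tr}\xi_x^sE(y)}+\sqrt\eta .$$

**Proof:** Let both parties keep their ancillas. A transcript $w$ of these steps then has a Kraus operator $A^x_w\otimes B_w$ with $\|A_w^x\|\le1$. So Bob's final marginal is at most $\mathcal B(\xi):=\sum_wB_w\xi B_w^*$.

Evaluate $\sum_wB_w^*B_w$ starting from the last message. A sum over one of Bob's messages gives a completeness relation, and a sum over one of Alice's bits gives a factor 2. Hence $\mathcal B^*(\mathbb 1)=2^{t-s}\mathbb 1$. The last claim in part 1 is the case $s=0$.

For part 2, put $N_y:=\mathcal B^*(M_y)$ and $E(y):=[N_y>\eta]\le N_y/\eta$. Let $\Psi$ purify the joint state after step $s$. The probability of $y$ is $\|\sqrt R\,\Psi\|^2$ for some $0\le R\le\mathbb 1$, and $R\le\mathbb 1\otimes N_y$ by part 1. Apply the triangle inequality to $\Psi=E(y)\Psi+(\mathbb 1-E(y))\Psi$. ∎

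The following statement says that a receiver of noticeably fewer than $(k+1)n$ bits behaves as though he knew a classical random set of at most $k$ strings. The set does not depend on which of his possibly incompatible measurements he performs. The proof is in Section 6.

**Proposition 2.2.** *Fix integers $N,k$, a finite set $I$, and a map $j:I\to\{1,\dots,N\}$. Suppose that for infinitely many $n$ we are given:*

- *independent uniform strings $x=(x_1,\dots,x_N)$, each of length at least $n$;*
- *states $\xi_x\le2^t\omega$, where $\omega$ is a state independent of $x$ and $\limsup t/n<k+1$;*
- *for each $i\in I$, operators $0\le E_i(y)\le\mathbb 1$ with $\sum_yE_i(y)\le2^{o(n)}\mathbb 1$.*

*Write $E_i:=E_i(x_{j(i)})$. Then there are a subsequence of $n$ and a random set $Z\subseteq\{1,\dots,N\}$ with $|Z|\le k$ such that*
$$\lim_n\ \mathbb E_x\operatorname{Tr}\Big(\xi_x\sum_{i\in J}E_i\Big)\ \le\ \Pr[Z\cap j(J)\ne\emptyset]$$
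*for every $J\subseteq I$ that satisfies $\sum_{i\in J}E_i\le\mathbb 1$ for all $n$ and $x$.*

### 2.3 An information-theoretic quantity

Consider states with spectral decompositions $\rho=\sum_ir_i|\alpha_i\rangle\langle\alpha_i|$ and $\sigma=\sum_js_j|\beta_j\rangle\langle\beta_j|$. Define
$$U(m):=\sum_{i,j}|\langle\alpha_i|\beta_j\rangle|^2\min\{r_i,ms_j\}.$$
This expression appears in the work of Nussbaum and Szkoła on hypothesis testing [19].

Put $\Pi(h):=[\rho>h]$, so that $\int_0^1\Pi(h)\,dh=\rho$. Draw $(h,j)$ with density $\langle\beta_j|\Pi(h)|\beta_j\rangle$. Set $Y:=h/s_j$, with $Y=\infty$ if $s_j=0$. Then
$$\Pr[Y<m]=U(m).\tag{2.1}$$

**Lemma 2.3.** *If a state $\rho'$ satisfies $\rho'\le\lambda\sigma$, then $\mathrm F(\rho,\rho')^2\le(1+\lambda/m)\,U(m)$ for all $m>0$.*

**Proof:** Choose $X$ with $XX^*=\rho'$ and $\operatorname{Tr}\sqrt\rho X=\mathrm F(\rho,\rho')$. The entries $X_{ji}:=\langle\beta_j|X|\alpha_i\rangle$ vanish when $s_j=0$, and $\sum_{i,j}|X_{ji}|^2=1$. Since $\|\sigma^{-1/2}X\|^2\le\lambda$, we also have $\sum_j|X_{ji}|^2/s_j\le\lambda$ for every $i$.

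Sum over pairs with $r_is_j>0$ and use the Cauchy–Schwarz inequality:
$$\mathrm F(\rho,\rho')^2=\Big|\sum_{i,j}\sqrt{r_i}\,\langle\alpha_i|\beta_j\rangle X_{ji}\Big|^2\ \le\ U(m)\sum_{i,j}\frac{r_i\,|X_{ji}|^2}{\min\{r_i,ms_j\}}.$$
The last sum is at most $\sum_{i,j}|X_{ji}|^2\big(1+\frac{r_i}{ms_j}\big)\le1+\lambda/m$. ∎

### 2.4 Two protocols for remote state preparation

We first recall the *JRS protocol* [6], as presented in Ref. [8, Section 2.6]. Suppose $\rho_x\le\lambda\sigma$ for all $x$. Then there is a one-way protocol with $m+1$ possible messages that outputs $\rho_x$ with probability $1-(1-1/\lambda)^m$.

The second protocol has no fixed length. Let $d=\dim\mathcal H$, and let $g:[0,1]\to[0,\sqrt C]$ be a Borel function with $\int_0^1g^2=1$. Note that $C\ge1$. For invertible $\sigma$, define the filter
$$\Gamma(h):=\sum_jg\big(U(h/s_j)\big)\,|\beta_j\rangle\langle\beta_j| .$$
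When $g\equiv1$, we take $\Gamma=\mathbb 1$ and $C=1$, and allow any $\sigma$.

**Stream protocol.** For $i=1,2,\dots$, the parties share a maximally entangled state of rank $d$, a uniform $h_i\in[0,1]$, and an infinite uniform bit string $R_i$.

1. Alice measures her halves in order. She accepts the $i$th using the transpose of the measurement operator $\Gamma(h_i)\Pi(h_i)\Gamma(h_i)/C$. She transmits the bits of $R_K$, where $K$ is the first accepted index.
2. After $t$ bits, Bob chooses parameters $M>0$ and $\eta\in(0,1)$, and sets $L:=\lceil Cd\ln(2/\eta)\rceil$. He tests each of his first $L$ halves with the projector $P(h_i):=[M\sigma>h_i]$. He outputs the first half that passes and whose string $R_i$ begins with the received bits. If there is none, he *aborts* and outputs a fixed state.

Bob needs to know neither $\rho$ nor $g$. For $g\equiv1$, Alice needs to know only $\rho$, and the protocol is a variant of the one in Ref. [11].

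**Lemma 2.4.** *Suppose $2^t\ge4CM/\eta^2$. There is a positive operator $\tau$ with*
$$\operatorname{Tr}\tau=\int_0^{U(M)}g^2,\qquad \mathrm F(\rho,\tau)\ge\int_0^{U(M)}g,$$
*such that Bob's unnormalized output when he does not abort is at least $(1-\eta)\tau$. He aborts with probability at least $(1-\eta)(1-\operatorname{Tr}\tau)$.*

**Proof:** If $\sigma$ is invertible, then $Y$ has the continuous distribution function $U$ by (2.1). So $U(Y)$ is uniform on $[0,1]$, and the events $Y<M$ and $U(Y)\le U(M)$ agree almost surely. Both $\Gamma$ and $P$ are diagonal in the basis $(\beta_j)$. Therefore
$$\int\operatorname{Tr}\Gamma^2\Pi\,dh=1,\qquad\int\operatorname{Tr}P\Gamma^a\Pi\,dh=\int_0^{U(M)}g^a\quad(a=1,2).$$
For $g\equiv1$ these identities follow from (2.1) for any $\sigma$.

Let $\tau:=\int P\Gamma\Pi\Gamma P\,dh$. Its trace is the integral with $a=2$. The operator-valued functions $\Pi$ and $P\Gamma\Pi$ are purifications of $\rho$ and $\tau$, and their inner product is the integral with $a=1$. Uhlmann's theorem gives the fidelity bound.

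Alice accepts each half with probability $1/(Cd)$. Given $K$, the pairs consisting of $h_i$ and Bob's $i$th half are independent. The $K$th pair has the classical-quantum state $\Gamma\Pi\Gamma\,dh$, whatever the value of $K$.

Call a run *bad* if $K>L$, or if some $i\le L$ other than $K$ both passes and matches the received bits. This event is independent of the $K$th pair. In a run that is not bad, Bob outputs the $K$th half if it passes, which gives $\tau$, and otherwise aborts.

It remains to bound the probability of a bad run. Without conditioning, each half is maximally mixed, so it passes with probability $\frac1d\int\operatorname{Tr}P\,dh\le M/d$. A string with $i\ne K$ matches with probability $2^{-t}$, independently of all measurements. Using $L\le2Cd\ln(2/\eta)\le2Cd/\eta$, we get
$$\Pr[\text{bad}]\ \le\ e^{-L/(Cd)}+\frac{LM}{d\,2^t}\ \le\ \frac\eta2+\frac\eta2 .\qquad∎$$

## 3 Communication with an unknown ensemble

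### 3.1 An upper bound

**Proof of Theorem 1.1, part 1:** Alice interleaves $k$ independent runs of the stream protocol for her state, all with $g\equiv1$. This is a universal encoder.

By Lemma 2.1, the outputs of the given $c$-bit protocol are at most $2^c\sigma$ for some state $\sigma$. Bob decodes each run with this $\sigma$, with $\eta:=\delta/(2k)$ and $M:=2^c/\eta$. He uses the first run that does not abort. Each run has delivered at least $c+3\log(k/\delta)+5=\log(4M/\eta^2)$ bits, so Lemma 2.4 applies.

Fix $x$, and write $U=U(M)$ for $\rho=Q(x)$. Bob's output is at least $(1-\eta)^k\sum_{i=0}^{k-1}(1-U)^i\,\tau$, where $\mathrm F(\rho,\tau)\ge U$. Hence
$$F_t(x)\ \ge\ (1-\eta)^{k/2}\,U\Big(\sum_{i=0}^{k-1}(1-U)^i\Big)^{1/2}=(1-\eta)^{k/2}f_k(U).$$
Lemma 2.3 gives $U\ge(1-\eta)\phi(x)^2$. The function $f_k$ is non-decreasing and $f_k(u)/u$ is non-increasing, so $f_k(U)\ge(1-\eta)f_k(\phi(x)^2)$. Finally, $(1-\eta)^{k/2+1}\ge1-\delta$. ∎

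### 3.2 A lower bound

We give Alice a mixture of $N$ long strings. Bob already knows the beginnings of some of them, which makes those strings cheap to send. A universal encoder cannot tell which they are.

**Proof of Theorem 1.1, part 2:** Let $a:=\lceil uN\rceil$ and $q:=1-\binom{N-k}{a}\big/\binom Na$. As $N\to\infty$, we have $q\to1-(1-u)^k$. Fix $N$ so large that
$$\sqrt{qa/N}<f_k(u)+\delta.\tag{3.1}$$
Put $n:=c-\lceil\log N\rceil$ and $t:=\lfloor\gamma c\rfloor$. For strings $v_j\in\{0,1\}^t$ and $x_j\in\{0,1\}^n$, let
$$\rho_{v,x}:=\frac1N\sum_{j=1}^N|j,v_j,x_j\rangle\langle j,v_j,x_j| .$$

For each subset $A\subseteq\{1,\dots,N\}$ of size $a$ and each value of $v_A=(v_j)_{j\in A}$, consider the set of all $\rho_{v,x}$ with this $v_A$. It has a one-way $c$-bit protocol: Alice sends $(j,x_j)$ for a uniform $j\in A$, and Bob outputs $|j,v_j,x_j\rangle$. The fidelity is $\sqrt{a/N}\ge\sqrt u$.

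Suppose that for infinitely many $c$, some universal encoder admits a decoder of average fidelity above $f_k(u)+\delta$ for each of these sets. Follow each decoder by a measurement in the standard basis. Call the resulting measurement operators $M^{A,v_A}(\cdot)$, and let $p_j$ be the probability of outcome $(j,v_j,x_j)$. The fidelity is at most
$$\sum_j\sqrt{p_j/N}\ \le\ \Big(\frac aN\sum_{j\in A}p_j\Big)^{1/2}+\sum_{j\notin A}\sqrt{p_j}.$$

Take $A,v,x$ uniform. Before decoding, Bob's state is at most $2^t\omega$ for one state $\omega$. If $j\notin A$, then $(v_j,x_j)$ is independent of his measurement, so $\mathbb E\,p_j\le2^t2^{-t-n}=o(1)$. By averaging and concavity, we may therefore fix $v$ so that
$$\Big(\frac aN\,\mathbb E_{A,x}\sum_{j\in A}p_j\Big)^{1/2}\ \ge\ f_k(u)+\delta-o(1).\tag{3.2}$$

Apply Proposition 2.2 to the operators $E_{(A,j)}(y):=M^{A,v_A}(j,v_j,y)$, for $j\in A$. This is possible because Bob's state does not depend on $A$. Along a subsequence, $\lim\mathbb E_x\sum_{j\in A}p_j\le\Pr[Z\cap A\ne\emptyset]$ for every $A$.

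A uniform $A$ meets any set of size at most $k$ with probability at most $q$. Thus (3.2) contradicts (3.1). ∎

## 4 Communication with an unknown deadline

In Theorem 1.2, (b) clearly implies (c). We prove the other two implications and then turn to Theorem 1.3. Let $\mathcal G$ be the set of non-negative functions in the unit ball of $L^2[0,1]$. It is convex and weakly compact. By the Cauchy–Schwarz inequality, the integral of any $g\in\mathcal G$ over an interval of length $\ell$ is at most $\sqrt\ell$.

### 4.1 An upper bound

For average-case error, Alice adapts the filter to her input. The next lemma shows that suitable filters exist.

**Lemma 4.1.** *Let $0\le a_1(x)\le\dots\le a_N(x)\le1$ for $x\in S$, and let $\bar a_l:=\sum_xp_xa_l(x)$. For every $g\in\mathcal G$ there are $g_x\in\mathcal G$ such that*
$$\sum_xp_x\int_0^{a_l(x)^2}g_x\ \ge\ \int_0^{\bar a_l^2}g\qquad\text{for all }l .$$

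**Proof:** The vectors on the left form a compact convex subset of $\mathbb R^N$. By separation, it suffices to satisfy each combination of the inequalities with weights $\nu_l\ge0$. For a non-decreasing vector $a\in[0,1]^N$,
$$\max_{g'\in\mathcal G}\sum_l\nu_l\int_0^{a_l^2}g'=\Big\|\sum_l\nu_l1_{[0,a_l^2]}\Big\|_2=\Big(\sum_{l,l'}\nu_l\nu_{l'}\,a_{\min(l,l')}^2\Big)^{1/2}.$$
The right side is a seminorm of $a$. So its mean over the vectors $a(x)$ is at least its value at $\bar a$. ∎

**Proof that (a) implies (b):** Let $\eta:=\delta/4$ and $N:=\lceil\eta^{-2}\rceil$. For $1\le l\le N$, let $c_l$ be the least $c$ with $\Phi(c)^2>(l-1)/N$. It exists because Alice can send $x$. Fix a $c_l$-bit protocol whose worst-case (or average) fidelity exceeds $\sqrt{(l-1)/N}$, and let $\phi_l(x)$ be its fidelity on $x$. Put $a_l(x):=\max_{i\le l}\phi_i(x)$.

The outputs of the $l$th protocol are at most $2^{c_l}\sigma_l$ for some state $\sigma_l$. Let $\sigma$ be the uniform mixture of $\sigma_1,\dots,\sigma_N$ and $\mathbb 1/d$. It is invertible, and these outputs are at most $3\eta^{-2}2^{c_l}\sigma$.

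For worst-case error take $g_x:=g$. For average-case error take $g_x$ from Lemma 4.1. Set
$$\tilde g_x:=\max\{b_x,\min\{g_x,1/\eta\}\},$$
where $b_x\in[0,1]$ is chosen, by continuity, so that $\int\tilde g_x^2=1$. Then $\tilde g_x\ge g_x-\eta g_x^2$.

Alice runs the stream protocol with $\rho=Q(x)$, the state $\sigma$, the function $\tilde g_x$ and $C=\eta^{-2}$. At time $t$, Bob uses $\eta$ and $M=2^t\eta^4/4$, so Lemma 2.4 applies.

Given $c$, let $l:=\lceil N\Phi(c)^2\rceil$. We have $l\ge1$, since the maximally mixed output has positive fidelity. Also $c_l\le c$ and $(l-1)/N\ge\Phi(c)^2-\eta^2$.

At the time $t$ stated in (b), we have $2^{t-c}\ge12\eta^{-8}$, so $M\ge3\eta^{-4}2^{c_l}$. Lemma 2.3, applied to the first $l$ protocols, gives $U(M)\ge a_l(x)^2-\eta^2$. Therefore
$$F_t(x)\ \ge\ \sqrt{1-\eta}\int_0^{U(M)}\tilde g_x\ \ge\ \int_0^{U(M)}g_x-2\eta\ \ge\ \int_0^{a_l(x)^2}g_x-3\eta .$$
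The minimum (or mean) of the last integral over $x$ is at least $\int_0^{(l-1)/N}g\ge f(\Phi(c)^2)-\eta$. The total loss is $4\eta=\delta$. ∎

### 4.2 A lower bound

We use strings of slightly different lengths. Each deadline brings one more string within reach, but there is never time to convey two of them.

**Proof that (c) implies (a):** Fix $N\ge2$, and let $T(c)=c+o(c)$ be the time given by (c) for $\delta=1/N$. For large $n$, define
$$n_1:=n,\qquad c_l:=n_l+\lceil\log N\rceil,\qquad t_l:=T(c_l),\qquad n_{l+1}:=t_l+\lceil\sqrt n\,\rceil .$$
For $l\le N$, all these numbers are $n+o(n)$. Let $x_j$ be uniform in $\{0,1\}^{n_j}$, and let
$$Q(x):=\frac1N\sum_{j=1}^N|j,x_j\rangle\langle j,x_j| .$$
Sending $(j,x_j)$ for a uniform $j\le l$ shows that $\Phi(c_l)^2\ge l/N$ under either criterion.

Take the anytime protocol promised by (c). Let $p_{lj}$ be the probability, averaged over $x$, that its output at time $t_l$ yields $(j,x_j)$ when measured in the standard basis. Monotonicity of fidelity and concavity of the square root give
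$$f(l/N)-1/N\ \le\ \sum_j\sqrt{p_{lj}/N}.\tag{4.1}$$
For $j>l$, Lemma 2.1 gives $p_{lj}\le2^{t_l-n_j}\to0$.

Bob may disturb his state between deadlines when he sends messages, so we move all his measurements to a common time. Apply part 2 of Lemma 2.1 with $s=n$ and $\eta=1/n$. This gives projectors $E_{(l,j)}(y)$ with $\sum_yE_{(l,j)}(y)\le2^{o(n)}\mathbb 1$ and
$$p_{lj}\le\mathbb E_x\operatorname{Tr}\xi^n_xE_{(l,j)}(x_j)+o(1).$$

Now use Proposition 2.2 with $k=1$ and singleton sets $J$. Along a subsequence, $\limsup p_{lj}\le q_j:=\Pr[j\in Z]$ for all $l$ and $j$. Since $|Z|\le1$, we have $\sum_jq_j\le1$.

Let $g_N$ equal $\sqrt{Nq_j}$ on $(\frac{j-1}N,\frac jN]$. Then $g_N\in\mathcal G$, and (4.1) gives $f(l/N)\le\int_0^{l/N}g_N+1/N$. Since $f$ is non-decreasing,
$$f(u)\le\int_0^ug_N+N^{-1/2}+N^{-1}\qquad\text{for all }u\in[0,1].$$
Any weak limit point of $(g_N)$ satisfies (a). ∎

### 4.3 Optimal fidelity at every deadline

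**Proof of the upper bound in Theorem 1.3:** By Lemma 2.1 and the JRS protocol, some one-way protocol with $c'=c+O(\log\log(4/\delta))$ bits has fidelity at least $\Phi(c)-\delta/2$. Run one-way protocols of lengths $1,2,4,\dots$ in succession, each within $\delta/2$ of the one-way optimum for its length. The first one of length at least $c'$ ends before time $4c'$. ∎

The lower bound uses coherence. We force Bob to be able to output a pure superposition at each deadline. His other registers must then be almost independent of its branches. So the time saved in a cheap branch cannot be spent on the next target. The recurrence below is a variant of one from online bidding [20].

**Proof of the lower bound in Theorem 1.3:** Fix $\gamma'\in(\gamma,3)$. Define
$$b_0:=0,\qquad a_1:=1,\qquad b_l:=b_{l-1}+a_l,\qquad a_{l+1}:=\gamma'a_l-b_{l-1}.$$
Then $b_{l+1}=(\gamma'+1)(b_l-b_{l-1})$. If $(a_l)$ were increasing, the ratios $q_l:=b_l/b_{l-1}$ would exceed 1 for all $l\ge2$. But they would also satisfy
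$$q_{l+1}=(\gamma'+1)(1-1/q_l)\le\tfrac{\gamma'+1}4\,q_l ,$$
and so tend to zero. Hence there is a first $N$ with $a_{N+1}\le a_N$. For this $N$,
$$a_j\ \ge\ a_{l+1}\ >\ \gamma a_l-b_{l-1}\qquad\text{if }l<j\le N\text{ or }l=j=N.\tag{4.2}$$

Let $n_j:=\lceil a_jn\rceil$ and $m_l:=n_1+\dots+n_l$, with $m_0=0$. Let $x_j$ be uniform in $\{0,1\}^{n_j}$. Put
$$|\psi_x^l\rangle:=\frac1{\sqrt l}\sum_{j\le l}|j,x_j\rangle,\qquad Q(x):=\psi^N_x,$$
where $\psi$ denotes $|\psi\rangle\langle\psi|$. The states $\psi_x^l$ lie in a space of dimension at most $N2^{n_l}$. The JRS protocol prepares them with $c_l:=n_l+\lceil\sqrt n\,\rceil$ bits and error $o(1)$. So $\Phi(c_l)\ge\sqrt{l/N}-o(1)$.

Suppose the theorem is false, so that every $\delta>0$ has a suitable $D(\delta)$. Let $\delta\to0$ so slowly with $n$ that $D(\delta)=o(n)$. We obtain anytime protocols with average fidelity at least $\sqrt{l/N}-o(1)$ at times $t_l=\gamma a_ln+o(n)$, for all $l\le N$.

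Write $\xi_x\approx\xi_x'$ if $\mathbb E_x\|\xi_x-\xi_x'\|_1=o(1)$. We prove the following by induction on $l\le N$.

> $(*_l)$ There are positive operators $\tilde\xi_x\le\Sigma_x$ such that $\tilde\xi_x\approx\xi_x^{t_l}$, the operator $\Sigma_x$ depends only on $x_1,\dots,x_{l-1}$, and $\mathbb E\operatorname{Tr}\Sigma_x=O(2^{t_l-m_{l-1}})$.

Lemma 2.1 gives $(*_1)$. Assume $(*_l)$. Let $\tau_x$ be the output at time $t_l$, and let $p_j:=\mathbb E\langle j,x_j|\tau_x|j,x_j\rangle$. For $j\ge l$, the string $x_j$ is independent of $\Sigma_x$, so
$$p_j\le o(1)+O(2^{t_l-m_{l-1}-n_j}).$$
Thus $p_j\to0$ for the pairs $(l,j)$ in (4.2).

Since $\mathrm F(\psi,\tau)=\|\sqrt\tau|\psi\rangle\|$, the triangle inequality gives
$$\sqrt{l/N}-o(1)\ \le\ \sqrt{l/N}\ \mathbb E\,\mathrm F(\psi_x^l,\tau_x)+\sum_{j>l}\sqrt{p_j}.$$
Therefore $\tau_x\approx\psi_x^l$, and so $p_l\to1/l$. For $l=N$ this contradicts $p_N\to0$.

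It remains to derive $(*_{l+1})$ when $l<N$. Let $V$ be an isometric dilation of the decoder at time $t_l$. By the gentle measurement lemma, $V\xi_x^{t_l}V^*\approx\psi_x^l\otimes J_x$ for some positive operators $J_x$. Define the completely positive map
$$\mathcal R_x(\xi):=l\,V^*\big(\psi_x^l\otimes\langle l,x_l|V\xi V^*|l,x_l\rangle\big)V .$$
It depends only on $x_1,\dots,x_l$, and it increases the trace norm by a factor of at most $l$. It also satisfies $\mathcal R_x(\xi^{t_l}_x)\approx\xi^{t_l}_x$, because $|\langle l,x_l|\psi^l_x\rangle|^2=1/l$. Hence
$$\xi_x^{t_l}\approx\mathcal R_x(\tilde\xi_x)\le\mathcal R_x(\Sigma_x).$$
Averaging over $x_l$, on which $\Sigma_x$ does not depend, gives
$$\mathbb E\operatorname{Tr}\mathcal R_x(\Sigma_x)\le l\,2^{-n_l}\,\mathbb E\operatorname{Tr}\Sigma_x=O(2^{t_l-m_l}).$$

By Uhlmann's theorem, $\mathcal R_x(\tilde\xi_x)$ has an extension to Alice's registers that is close to the true joint state, in the sense of $\approx$. Run steps $t_l+1,\dots,t_{l+1}$ on this extension. Bob's resulting marginal is close to $\xi_x^{t_{l+1}}$. By Lemma 2.1 it is at most $\mathcal B(\mathcal R_x(\Sigma_x))$, whose mean trace is $O(2^{t_{l+1}-m_l})$. This proves $(*_{l+1})$. ∎

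## 5 Some observations

### 5.1 Two examples of profiles

Suppose a profile satisfies condition (a) of Theorem 1.2 and $f(1)=1$. Equality in the Cauchy–Schwarz inequality forces $g\equiv1$, so $f(u)\le u$. Thus, if Alice wants to finish on time, knowing the ensemble gives her no better general guarantee than the universal encoder does.

Suppose instead that she wants a fixed fraction $\kappa$ of the optimum whenever $\Phi(c)^2\ge u_0$, for some $u_0>0$. With $o(c)$ extra bits, the largest attainable fraction is
$$\kappa=\Big(1+\tfrac14\ln\tfrac1{u_0}\Big)^{-1/2}.$$
To see this, let $g_0$ equal $u_0^{-1/2}$ on $[0,u_0]$ and $1/(2\sqrt u)$ afterwards. Then $\int_0^ug_0=\sqrt u$ for $u\ge u_0$, and $\|g_0\|_2^2=1+\frac14\ln(1/u_0)$. So $g_0/\|g_0\|_2$ achieves the stated value.

Conversely, $g_0$ is a positive mixture of the indicators of $[0,u]$ with $u\ge u_0$. Any $g\in\mathcal G$ achieving a fraction $\kappa$ therefore satisfies $\kappa\|g_0\|_2^2\le\langle g,g_0\rangle\le\|g_0\|_2$.

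For instance, one stream keeps 86% of the optimal fidelity at all lengths for which the optimum is at least $1/2$.

### 5.2 A comparison with earlier work

Let $\Lambda:=\max\{0,\log Y\}$, with $Y$ as in Section 2.3. Direct integration gives $\mathbb E\log Y=\mathrm S(\rho\|\sigma)-\log e$. Since $U(m)\le m$, the negative part of $\log Y$ has mean at most $\int_0^\infty2^{-a}\,da=\log e$. Hence
$$\mathrm S(\rho\|\sigma)-\log e\ \le\ \mathbb E\Lambda\ \le\ \mathrm S(\rho\|\sigma).\tag{5.1}$$

Markov's inequality gives $U(M)\ge1-\epsilon$ when $\log M\ge\mathrm S(\rho\|\sigma)/\epsilon$. By Lemma 2.4 with $g\equiv1$ and $\eta=\epsilon$, a receiver who knows $\sigma$ reaches fidelity $1-2\epsilon$ once
$$t\ \ge\ \mathrm S(\rho\|\sigma)/\epsilon+2\log(1/\epsilon)+2 .$$
This improves the dependence on the error in Ref. [11] from $\epsilon^{-4}$ to $\epsilon^{-1}$. Alice needs to know neither the relative entropy nor the error.

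### 5.3 Connection to the Holevo information

**Proof of Theorem 1.4:** For the upper bounds, use the stream protocol with $g\equiv1$ and any $\sigma$. At time $t$, Bob takes $\eta=(t+2)^{-2}$ and $M=2^t\eta^2/4$. By Lemma 2.4,
$$1-F_t(x)\ \le\ (t+2)^{-2}+\Pr[\Lambda\ge t-4\log(t+2)-2].$$
The event on the right holds for at most $\Lambda+O(\log(\Lambda+2))$ values of $t$. Sum over $t$, and use $1-F^2\le2(1-F)$, Jensen's inequality and (5.1). This gives
$$\mathcal A(x)\le2\,\mathrm S(Q(x)\|\sigma)+O\big(\log(\mathrm S(Q(x)\|\sigma)+2)\big).$$
Now take the mean or the maximum over $x$, and choose $\sigma$ optimally.

For the lower bounds, consider any anytime protocol. Its outputs at time $t$ are at most $2^t\sigma_t$, for some state $\sigma_t$. They are therefore at most $2^t(t+2)^2\sigma$, where
$$\sigma:=\sum_{t\ge0}\frac{\sigma_t}{(t+1)(t+2)} .$$
Lemma 2.3 with $m=2^t(t+2)^4$ gives
$$1-F_t(x)^2\ \ge\ \Pr[\Lambda\ge t+4\log(t+2)]-(t+2)^{-2}.$$

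Let $W$ be the number of $t\ge0$ for which this event holds. Then $\mathbb EW\le\mathcal A(x)+1$ and $\Lambda\le W+4\log(W+2)$. By (5.1) and Jensen's inequality,
$$\mathrm S(Q(x)\|\sigma)\le\mathcal A(x)+4\log(\mathcal A(x)+3)+3 .$$
The right side is increasing and concave in $\mathcal A(x)$. Taking the mean or the maximum over $x$ completes the proof. ∎

## 6 On the number of strings a receiver can learn

This section supplies the limit theorem used in Sections 3.2 and 4.2. Bob's measurements need not commute. We show that in the limit there are nevertheless commuting projectors that record which strings he knows.

**Proof of Proposition 2.2:** Let $W$ be a polynomial in non-commuting self-adjoint variables $(e_i)_{i\in I}$. Put
$$\varphi_n(W):=\mathbb E_x\operatorname{Tr}\xi_x\,W\big((E_i)_{i\in I}\big).$$
These functionals are positive and are bounded by 1 on words. Along a subsequence they converge on every polynomial, to a functional $\varphi$.

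The GNS construction for $\varphi$ gives a Hilbert space with a cyclic unit vector $\Psi$, and operators $e_i$ with $\varphi(W)=\langle\Psi,W\Psi\rangle$. An inequality $G\ge0$ that holds for the $E_i$, for all $n$ and $x$, gives $\varphi(W^*GW)\ge0$ for all $W$. So the $e_i$ are positive contractions, and $\sum_{i\in J}e_i\le\mathbb 1$ for every $J$ as in the statement.

Say that a word *involves* $j$ if it contains a letter $e_i$ with $j(i)=j$. Let $W=e_{i_1}\cdots e_{i_r}$ involve at least $k+1$ indices. Each assignment of the strings on which $W$ depends has probability at most $2^{-(k+1)n}$, and different assignments give different tuples $(x_{j(i_1)},\dots,x_{j(i_r)})$. Using $\xi_x\le2^t\omega$, we get
$$\varphi_n(W^*W)\ \le\ 2^{t-(k+1)n}\sum_{y_1,\dots,y_r}\big\|E_{i_1}(y_1)\cdots E_{i_r}(y_r)\sqrt\omega\big\|_2^2 .$$
Since $\sum_yE_i(y)^2\le2^{o(n)}\mathbb 1$, summing over $y_1,\dots,y_r$ in turn bounds the sum by $2^{o(n)}$. Thus $W\Psi=0$. The same holds for $WW'$, for every word $W'$. Since $\Psi$ is cyclic, $W=0$.

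Let $z_j$ project onto the closed span of the ranges of all words that involve $j$. These projectors have three properties.

1. The subspace is invariant under the self-adjoint operators $e_i$. So $z_j$ commutes with every word.
2. It follows that $z_{j'}$ preserves the range of every word, and hence the range of $z_j$. So the projectors commute with one another.
3. Since $z_jW=Wz_j$, the range of $z_jW$ lies in the closed span of the ranges of the words $WW'$ with $W'$ involving $j$. By induction, the range of $z_{j_1}\cdots z_{j_r}$ lies in the closed span of the ranges of words that involve all of $j_1,\dots,j_r$. So any product of $k+1$ projectors with distinct indices vanishes.

Measure the $z_j$ jointly in the state $\Psi$, and let $Z$ be the set of indices with outcome 1. Then $|Z|\le k$. The operator $\sum_{i\in J}e_i$ is a positive contraction supported on the join of the $z_j$ with $j\in j(J)$. Its expectation in $\Psi$ is therefore at most $\Pr[Z\cap j(J)\ne\emptyset]$. ∎

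## 7 Conclusion

We studied one-shot RSP when the deadline or the ensemble is not available to the sender. The main findings are these:

- The best general guarantee of a universal one-way encoder is $f_k$, where $k$ is the integer part of the factor by which the communication may grow.
- For a known ensemble and sublinear overhead, the attainable profiles are exactly those dominated by a non-decreasing member of Strassen's ball.
- The least total error is determined by the Holevo information, or by $\mathsf T(Q)$ in the worst case, up to a factor of two and a logarithmic term.

The first two statements concern guarantees that hold for all ensembles, and a particular ensemble may do better. We do not have a description of the fidelity curves attainable for each individual ensemble. The least factor that allows optimal fidelity at every deadline also remains open; Theorem 1.3 places it between 3 and 4.

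## References

1. C. H. Bennett, G. Brassard, C. Crépeau, R. Jozsa, A. Peres, W. K. Wootters. Teleporting an unknown quantum state via dual classical and Einstein–Podolsky–Rosen channels. *Phys. Rev. Lett.* 70, 1993.
2. H.-K. Lo. Classical-communication cost in distributed quantum-information processing. *Phys. Rev. A* 62, 2000.
3. C. H. Bennett, D. P. DiVincenzo, P. W. Shor, J. A. Smolin, B. M. Terhal, W. K. Wootters. Remote state preparation. arXiv:quant-ph/0006044.
4. C. H. Bennett, P. Hayden, D. W. Leung, P. W. Shor, A. Winter. Remote preparation of quantum states. arXiv:quant-ph/0307100.
5. D. W. Berry, B. C. Sanders. Optimal remote state preparation. arXiv:quant-ph/0209093.
6. R. Jain, J. Radhakrishnan, P. Sen. Prior entanglement, message compression and privacy in quantum communication. *Proc. CCC*, 2005.
7. R. Jain. Communication complexity of remote state preparation with entanglement. arXiv:quant-ph/0504008.
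8. S. Bab Hadiashar, A. Nayak, R. Renner. Communication complexity of one-shot remote state preparation. arXiv:1802.07795.
9. S. Kundu, O. Lalonde. Near-optimal entanglement-communication tradeoffs for remote state preparation. arXiv:2602.09428.
10. M. Braverman, A. Rao. Information equals amortized communication. *Proc. FOCS*, 2011.
11. A. Anshu, R. Jain, P. Mukhopadhyay, A. Shayeghi, P. Yao. New one shot quantum protocols with application to communication complexity. arXiv:1404.1366.
12. A. Anshu, A. Garg, A. W. Harrow, P. Yao. Expected communication cost of distributed quantum tasks. arXiv:1605.04601.
13. W. H. R. Equitz, T. M. Cover. Successive refinement of information. *IEEE Trans. Inf. Theory* 37, 1991.
14. M. Luby. LT codes. *Proc. FOCS*, 2002.
15. V. Strassen. An invariance principle for the law of the iterated logarithm. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 3, 1964.
16. S. J. Russell, S. Zilberstein. Composing real-time systems. *Proc. IJCAI*, 1991.
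17. J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
18. B. Schumacher, M. D. Westmoreland. Optimal signal ensembles. *Phys. Rev. A* 63, 2001.
19. M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* 37, 2009.
20. M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.
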